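# The Number of Random Samples Needed for Robust BMI Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimization of a linear function under a parameter dependent bilinear matrix inequality (BMI) of size \(p\) is studied. The variables are \(x\), in a polytope of \(\mathbb R^n\), and \(y\), in a hypercube of \(\mathbb R^m\), with \(1\le m\le n\). A randomized branch-and-bound algorithm is given which always stops. With confidence \(1-\beta\), it returns no point whose violation probability exceeds \(\alpha\). Up to a prescribed tolerance, its objective value is never worse than the value guaranteed by any feasible cube of side \(r\); for \(r=0\) this is the true optimum. For \(\alpha,\beta\le1/8\) and \(r\le1/4\), the total number of samples is of order
\[
\frac1\alpha\Big(n+\min\Big\{m\ln\frac1r,\ n\ln\frac p\alpha\Big\}+\ln\frac1\beta\Big),
\]
and every sampling algorithm is shown to need this order in the worst case. If the polytope must be a hypercube, necessity is proved when \(n/m\le\sqrt{p/\alpha}\) or \(r\ge e^{-n/m}\). The leading constant is found exactly for \(\alpha\le r\to0\). For polytopes with \(r=0\), \(p\ge n+m\) and \(\alpha\to0\), it is found up to an additive error of at most 8.

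## 1 Introduction

Many design problems for uncertain systems, output feedback among them, involve a BMI that must hold for all values of a parameter. Randomized methods look at finitely many random values only. In return, they accept a violation probability \(\alpha\) and a failure probability \(\beta\). The basic question is how many values have to be drawn.

For convex problems in \(d\) variables, the scenario approach needs \(O((d+\ln(1/\beta))/\alpha)\) samples [2, 3]. Nonconvex problems can be treated by statistical learning theory [4]. The best published a priori bound for general BMIs known to us is that of Chamanbaz et al. [5]. It is of order \((dp\ln(1/\alpha)+\ln(1/\beta))/\alpha\) for nonstrict inequalities, with \(\ln 2p\) in place of \(p\) for strict ones. Finite unions of convex programs are covered in [6, 7]. The certificates of [8, 9] depend on the number of support constraints, which for nonconvex problems is generally known only after sampling. None of these results says how many samples an arbitrary algorithm needs for a BMI.

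Wada and Fujisaki [1] proposed to measure the difficulty of robust BMI optimization through randomized algorithms, and gave a branch-and-bound method for it. Their theorem guarantees probabilistic feasibility of the output. It also gives optimality with probability \(1-\beta\), up to a tolerance proportional to the radius of a small ball. It does not guarantee termination. Since new samples are drawn at each node, it does not bound their total number either.

In this paper we strengthen that theorem and determine how far it can be strengthened. Theorem 1 gives termination, an optimality guarantee for every outcome of the sampling, and an explicit total number of samples. This number stays finite when the radius is zero. Theorem 2 shows that its order is optimal in all of \(n,m,p,r,\alpha,\beta\), within the ranges and under the conditions stated in the abstract. Theorem 3 treats the leading constant in two asymptotic regimes.

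The two estimates behind Theorem 1 use known techniques, which are credited where they appear. The main new result is that the smaller of the two is optimal. A factor \(\ln(1/\alpha)\) is known to be unavoidable for suitably designed classes in proper learning [10, 11] and for \(\varepsilon\)-nets [12]. A BMI with \(m=1\), however, becomes convex once a single variable is fixed, so one might expect to pay this factor for that variable only. We show that one product \(x_1y_1\) can force it on a constant fraction of all the variables. The construction adapts the deformed products of Amenta and Ziegler [13].

Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the converse results. Section 5 evaluates the sample numbers, and Section 6 lists what remains open.

## 2 Problem Formulation

Let \(1\le m\le n\) and \(d=n+m\). Let \(X\subseteq[0,1]^n\) be a nonempty polytope and \(Y=[0,1]^m\). Writing \(z=(x,y)\), we consider
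\[
\min_{z\in X\times Y}\ c^Tz\quad\text{s.t.}\quad F(z,\delta)\preceq0\quad\forall\delta\in\Delta, \tag{1}
\]
\[
F(z,\delta)=F_{00}(\delta)+\sum_{i}x_iF_{i0}(\delta)+\sum_jy_jF_{0j}(\delta)+\sum_{i,j}x_iy_jF_{ij}(\delta).
\]
The coefficients are symmetric \(p\times p\) matrices that depend measurably on \(\delta\). After scaling, and exchanging \(x\) and \(y\) if necessary, the setting of [1] is the case \(X=[0,1]^n\).

For a probability measure \(P\) on \(\Delta\), the violation probability is
\[
V(z)=P\{\delta:F(z,\delta)\not\preceq0\}.
\]
Let \(S\) be the feasible set of (1) and \(\gamma^*\) its optimal value. For \(r\in[0,1]\), put
\[
\gamma_r^*=\inf\Big\{\max_{z\in Q}c^Tz:\ Q\subseteq S\text{ is a closed axis-parallel cube of side }r\Big\}.
\]
We use \(\inf\emptyset=\infty\) and \(\ln(1/0)=\infty\). Note that \(\gamma_0^*=\gamma^*\).

The side \(r\) plays the role of the small radius in [1]. Indeed, suppose that \(S\) contains the convex hull of an optimal point and a cube of side \(r_S>r\). Shrinking the cube towards that point gives
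\[
\gamma_r^*\le\gamma^*+\frac r{r_S}\Big(\max_{X\times Y}c^Tz-\min_{X\times Y}c^Tz\Big).
\]
None of our theorems assumes this property.

An algorithm returns either a point \(\hat z\in X\times Y\), with \(\hat\gamma=c^T\hat z\), or Null, with \(\hat\gamma=\infty\). Given a tolerance \(\varepsilon\ge0\), we call the output *correct* if
\[
\hat\gamma\le\gamma_r^*+\varepsilon,\qquad\text{and}\qquad \hat z=\text{Null}\ \text{ or }\ V(\hat z)\le\alpha. \tag{2}
\]

## 3 A Branch-and-Bound Algorithm with One Set of Samples

We draw independent samples \(\delta_1,\dots,\delta_N\) once and use them at every node. The *sampled problem* is (1) with \(\Delta\) replaced by these samples. As in [14], we branch on \(y\) only. A cube of depth \(k\) is a closed dyadic subcube of \(Y\) with side \(2^{-k}\).

### 3.1 Lower bounds

For a cube \(C=\prod_j[l_j,u_j]\), we use the standard linear matrix inequality (LMI) relaxation. In the sampled problem over \(X\times C\), replace each \(x_iy_j\) by a variable \(w_{ij}\) satisfying
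\[
l_jx_i\le w_{ij}\le u_jx_i,\qquad l_j(1-x_i)\le y_j-w_{ij}\le u_j(1-x_i).
\]
Let \(\underline\gamma(C)\) be the optimal value. Since \(w_{ij}=x_iy_j\) is admissible, every outcome of the sampling gives
\[
\underline\gamma(C)\le c^Tz\qquad\forall z\in S\cap(X\times C). \tag{3}
\]

### 3.2 Upper bounds

For fixed \(y\), the sampled problem is convex. If it is feasible, let \(x(y)\) be its minimizer of least Euclidean norm. The candidate of a cube \(C\) with center \(y_C\) is \(z_C=(x(y_C),y_C)\).

We have two ways to control the violation probability of a candidate. Both are proved in the Appendix.

**Lemma 1.** Fix \(y\in Y\) and \(\kappa\in(0,1)\). The probability that \(x(y)\) exists and \(V(x(y),y)>\alpha\) is at most \(\kappa^{-n}e^{-(1-\kappa)\alpha N}\).

**Lemma 2.** Let \(N\ge d\), and let \(J\ge1\) be an integer. The probability that some feasible point \(z\) of the sampled problem has \(V(z)>\alpha\) is at most
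\[
8\Big(\frac{8ep(J+1)N}{d}\Big)^d\Big(1+\frac1J\Big)^{-\alpha JN}.
\]

### 3.3 The algorithm and its guarantee

For \(r>0\), the maximal depth is \(h=\lceil\log_2(1/r)\rceil\). For \(r=0\), any integer \(h\ge0\) may be chosen, and cubes of depth \(h\) are solved exactly. This is a semialgebraic problem, which quantifier elimination solves in finitely many steps [15].

**Algorithm 1**

0. Draw \(\delta_1,\dots,\delta_N\). Set \(\hat z:=\text{Null}\), \(\hat\gamma:=\infty\), \(\gamma_L:=\infty\) and \(\mathcal S:=\{Y\}\).
1. Remove a cube \(C\) from \(\mathcal S\). Compute \(\underline\gamma(C)\) and \(z_C\).
2. If \(r=0\) and \(C\) has depth \(h\), replace \(\underline\gamma(C)\) and \(z_C\) by the optimal value and a minimizer, if any, of the sampled problem over \(X\times C\).
3. If \(z_C\) exists and \(c^Tz_C<\hat\gamma\), set \(\hat z:=z_C\) and \(\hat\gamma:=c^Tz_C\).
4. If \(\underline\gamma(C)<\hat\gamma-\varepsilon\) and \(C\) has depth less than \(h\), add its \(2^m\) subcubes to \(\mathcal S\). Otherwise call \(C\) a *leaf* and set \(\gamma_L:=\min\{\gamma_L,\underline\gamma(C)\}\).
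5. If \(\mathcal S\neq\emptyset\), go to Step 1. Otherwise return \((\hat z,\hat\gamma,\gamma_L)\).

**Theorem 1.** For \(\alpha,\beta\in(0,1)\), \(\varepsilon\ge0\) and \(r\in[0,1]\), let
\[
N=\Big\lceil\frac2\alpha\Big(\min\{H_1,H_2\}+\ln\frac8\beta\Big)\Big\rceil,\qquad H_1=n\ln2+m\ln\frac2r,\quad H_2=d\ln\frac{83p}\alpha. \tag{4}
\]
Then Algorithm 1 has the following properties.

1. It stops, having used \(N\) samples in total. For \(r>0\), it visits fewer than \(2(2/r)^m\) cubes and solves only convex problems.
2. The probability that \(\hat z\ne\text{Null}\) and \(V(\hat z)>\alpha\) is at most \(\beta\).
3. For every outcome of the sampling, \(\gamma_L\le\gamma^*\) and \(\hat\gamma\le\gamma_r^*+\varepsilon\). If \(r=0\), then \(\hat\gamma\le\gamma_L+\varepsilon\le\gamma^*+\varepsilon\).

*Proof.* 1. There are fewer than \(2\cdot2^{hm}\) cubes of depth at most \(h\), and \(2^h<2/r\) for \(r>0\).

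2. Suppose \(H_1\le H_2\), so that \(r>0\). The \(y\)-component of the output lies in a fixed list of fewer than \(2(2/r)^m\) centers. Lemma 1 with \(\kappa=1/2\) and a union bound, as in [6], bound the probability by \(2e^{H_1-\alpha N/2}\le\beta\).

Suppose \(H_2<H_1\). Put \(b=\ln2-1/2\), so that \(16/b<83\). The inequality \(\ln(e\xi)\le\xi\) with \(\xi=b\alpha N/d\) gives
\[
d\ln\frac{16epN}d\le H_2+b\alpha N.
\]
Lemma 2 with \(J=1\) now bounds the probability by \(8e^{H_2-\alpha N/2}\le\beta\).

3. The leaves cover \(Y\), and Step 2 preserves (3). Hence \(\gamma_L\le\gamma^*\). If \(r=0\), every leaf satisfies \(\hat\gamma\le\underline\gamma(C)+\varepsilon\), which proves the claim.

Let \(r>0\), and let \(Q\subseteq S\) be a cube of side \(r\). Since \(2^{-h}\le r\), it contains a point \(z=(x,y_C)\) for some cube \(C\) of depth \(h\). If \(C\) is visited, then \(\hat\gamma\le c^Tz_C\le c^Tz\). Otherwise \(C\) lies in a leaf \(C'\) of smaller depth, and \(\hat\gamma-\varepsilon\le\underline\gamma(C')\le c^Tz\). In both cases \(\hat\gamma\le\max_Qc^Tz+\varepsilon\). ∎

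Thus the output is correct with probability at least \(1-\beta\), and a wrong pruning never occurs. The choice \(r=0\) removes the radius tolerance of [1], even if \(S\) has no interior. In exchange, the samples must be stored and the subproblems solved exactly. We do not claim polynomial running time.

## 4 Necessary Number of Random Samples

A *sampling algorithm* knows \(X\), \(c\) and the accuracy parameters. It learns about the constraint only through the coefficient matrices of independent samples. It may randomize, compute without limit, and decide adaptively when to stop.

Fix \(n,m,p,r,\alpha,\beta,\varepsilon\). Let \(N^*\) be the infimum of the worst-case expected number of samples, taken over all sampling algorithms that are correct with probability at least \(1-\beta\) on every problem (1). Define \(N^*_\square\) in the same way for problems with \(X=[0,1]^n\). Then \(N_\square^*\le N^*\le N\), with \(N\) as in (4).

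All problems constructed below have \(c=0\) and finite \(\Delta\), so the results do not depend on \(\varepsilon\). We specify a problem by giving probabilities to finitely many constraints. Any remaining probability goes to the trivial constraint \(-1\le0\). Matrices smaller than \(p\times p\) are padded with \(-I\).

### 4.1 A counting lemma

The first tool is a standard change of measure.

**Lemma 3.** Consider finitely many problems, indexed by \(\theta\), with a common \(X\), with \(c=0\) and with \(\gamma_r^*=0\). Let \(P_\theta\) be the law of the coefficients \(\xi\) of one sample. Suppose that

- \(\sum_\xi\max_\theta P_\theta(\xi)\le e^\lambda\), and
- each \(z\in X\times Y\) has \(V_\theta(z)\le\alpha\) for at most a fraction \(\rho\) of the indices.

Then \(N^*\ge M(1-\beta-e^{\lambda M}\rho)\) for every \(M>0\). If \(X=[0,1]^n\), the same holds for \(N^*_\square\).

*Proof.* Normalizing \(\max_\theta P_\theta\) gives a law \(P_0\) with \(P_\theta\le e^\lambda P_0\). Take an algorithm that is correct with probability at least \(1-\beta\) and uses at most \(N'\) samples on average. Let \(E_\theta\) be the event that it stops within \(M\) samples at a point with \(V_\theta\le\alpha\).

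Null is incorrect for these problems. By Markov's inequality, \(E_\theta\) therefore has probability at least \(1-\beta-N'/M\) under \(P_\theta\). This probability is at most \(e^{\lambda M}\) times the probability of \(E_\theta\) under \(P_0\). The average of the latter over \(\theta\) is at most \(\rho\). Hence \(1-\beta-N'/M\le e^{\lambda M}\rho\). ∎

### 4.2 A chain driven by one product

Let \(K\ge64\) be a power of two, \(L\ge1\), and \(\eta=K^{-2L}/32\). Take scalar variables \(y,t_1,\dots,t_L,s_2,\dots,s_L\in[0,1]\), and write
\[
s_1=yt_1,\qquad q_j(k)=K^2s_j-2kKt_j+k^2.
\]
For an integer \(k\), let \(b_k\in\{0,1\}\) be its parity. The *links* are the constraints
\[
y-t_1\le\eta,\qquad s_{j+1}-2b_kt_{j+1}+b_k\le q_j(k)+\eta\quad(1\le j<L,\ 0\le k\le K). \tag{5}
\]
The *test* \((j,k)\) is the constraint
\[
q_j(k+\tfrac12)\ge\tfrac38\qquad(1\le j\le L,\ 0\le k<K). \tag{6}
\]
Apart from the product \(yt_1\), all these constraints are affine. The links pass the nonconvex inequality \(s_1\le t_1^2+\eta\) on to every pair \((t_j,s_j)\), with a controlled error. The tests can then exclude values of the *digits* \(k_j=\min\{\lfloor Kt_j\rfloor,K-1\}\) one at a time.

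**Lemma 4.**

1. A point satisfying all links violates the test \((j,k_j)\) for every \(j\).
2. Let \(\theta\in\{K/4,\dots,3K/4-1\}^L\) and \(r\le K^{-6L}\). Then some cube of side \(r\) satisfies all links and all tests \((j,k)\) with \(k\ne\theta_j\).

*Proof.* Put \(e_j=s_j-t_j^2\). Then \(q_j(k)=K^2e_j+(Kt_j-k)^2\), and the second family in (5) reads
\[
e_{j+1}+(t_{j+1}-b_k)^2\le K^2e_j+(Kt_j-k)^2+\eta. \tag{7}
\]

1. We have \(e_1=t_1(y-t_1)\le\eta\). Let \(T\in[0,1]\) be the distance from \(Kt_j\) to the even endpoint of \([k_j,k_j+1]\). If \(t_{j+1}\ge T\), use that endpoint in (7). Otherwise use the odd endpoint, noting that \(1-t_{j+1}>1-T\ge0\). Either way, \(e_{j+1}\le K^2e_j+\eta\). Therefore \(K^2e_j\le2\eta K^{2j}\le1/16\) for all \(j\), and
\[
q_j(k_j+\tfrac12)\le\tfrac1{16}+\tfrac14<\tfrac38.
\]

2. Start from the constant \(t_{L+1}=1/2\) and define, for \(j=L,\dots,1\),
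\[
Kt_j=\begin{cases}\theta_j+t_{j+1},&\theta_j\text{ even},\\ \theta_j+1-t_{j+1},&\theta_j\text{ odd}.\end{cases}
\]
Set \(y=t_1\) and \(s_j=t_j^2\), so that all \(e_j\) vanish. By induction, \(t_j\in[1/4,3/4]\).

The distance from \(Kt_j\) to the even integers is \(t_{j+1}\), and its distance to the odd integers is \(1-t_{j+1}\). By (7), every link holds with slack at least \(\eta\). For \(k\ne\theta_j\) we have \(|Kt_j-k-\frac12|\ge\frac34\), so test \((j,k)\) holds with slack at least \(3/16\).

Increasing each variable by at most \(r\) keeps it in \([0,1]\). It changes each slack by at most \(4K^2r+3r\le5K^2r\le\eta\). ∎

### 4.3 The optimal order

Put \(\ln^+B=\max\{\ln B,0\}\) and
\[
G(B)=n+\min\Big\{m\ln\frac1r,\ n\ln^+B\Big\}+\ln\frac8\beta.
\]

**Theorem 2.** Let \(1\le m\le n\), \(p\ge1\), \(\alpha,\beta\in(0,1/8]\) and \(r\in[0,1/4]\).

1. For polytopes,
\[
\frac{G(p/\alpha)}{6000\,\alpha}\le N^*\le\frac{19\,G(p/\alpha)}\alpha.
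\]
2. For hypercubes,
\[
N_\square^*\ge\frac{G(pm/(\alpha n))}{6000\,\alpha}.
\]
In particular, if \(n/m\le\sqrt{p/\alpha}\) or \(r\ge e^{-n/m}\), then statement 1 holds for \(N^*_\square\) with 12000 in place of 6000.

*Proof.* Since \(d\le2n\) and \(2\ln83<9\),
\[
\min\{H_1,H_2\}\le9n+2\min\{m\ln(1/r),\ n\ln(p/\alpha)\}.
\]
Theorem 1 then gives the upper bound. Either condition in statement 2 implies \(G(p/\alpha)\le2G(pm/(\alpha n))\), so the last assertion follows from the others.

We prove both lower bounds together. Let \((N^\circ,B)\) stand for \((N^*,p/\alpha)\) or for \((N_\square^*,pm/(\alpha n))\). Steps 1 and 3 use \(X=[0,1]^n\).

*Step 1: the confidence term.* Take an algorithm that is correct with probability at least \(1-\beta\) and uses at most \(N'\) samples on average. Run it on the problem \(F\equiv-I\). It stops within \(2N'\) samples with probability at least \(1/2\). Hence one of the two outcomes "Null or \(\hat x_1\le1/2\)" and "\(\hat x_1>1/2\)" occurs within \(2N'\) samples with probability at least \(1/4\).

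In the first case, consider the problem that imposes \(x_1\ge3/4\) with probability \(2\alpha\). In the second case, impose \(x_1\le1/4\) instead. The outcome in question is then incorrect. The first \(\lfloor 2N'\rfloor\) samples are all trivial with probability at least \((1-2\alpha)^{2N'}\), so
\[
\beta\ge\tfrac14(1-2\alpha)^{2N'}\ge\tfrac14e^{-6\alpha N'}.
\]
For \(\beta\le1/8\) we have \(3\ln4\le\ln(8/\beta)\le6\ln(1/(4\beta))\). Therefore
\[
\ln(8/\beta)\le36\alpha N^\circ,\qquad\ln4\le12\alpha N^\circ. \tag{8}
\]

*Step 2: reduction to scalar constraints.* Put \(a=2\alpha/p\). Let \(\nu_\theta\) be laws on scalar constraints, and let \(v_\theta(z)\) be the violation probability under \(\nu_\theta\). Suppose that

- for each \(\theta\), the constraints in the support of \(\nu_\theta\) hold on a common cube of side \(r\) in \(X\times Y\),
- the total mass of \(\max_\theta\nu_\theta\) is at most \(1+4a\), and
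- each \(z\) has \(v_\theta(z)\le a\) for at most a fraction \(\rho\) of the indices.

Let \(F\) be diagonal, with \(p\) independent entries drawn from \(\nu_\theta\). If \(v_\theta(z)>a\), then \(V_\theta(z)>1-e^{-2\alpha}\ge\alpha\). Also \((1+4a)^p\le e^{8\alpha}\). So Lemma 3 applies with \(\lambda=8\alpha\).

If \(\rho<1/4\), choose \(M\) with \(e^{\lambda M}\rho=1/4\), which gives \(N^\circ\ge M/2\). With (8), this yields
\[
\ln(1/\rho)\le16\alpha N^\circ+\ln4\le28\alpha N^\circ. \tag{9}
\]
If \(\rho\ge1/4\), then (9) follows from (8) directly.

*Step 3: the term \(n\).* For \(\theta\in\{0,1\}^n\) and each \(i\), give probability \(4a/n\) to \(x_i\le1/4\) if \(\theta_i=0\), and to \(x_i\ge3/4\) if \(\theta_i=1\). This is possible because \(4a\le1\).

If \(v_\theta(z)\le a\), then the rounding of \(x\) agrees with \(\theta\) in at least \(3n/4\) places. Hoeffding's inequality allows \(\rho=e^{-n/8}\). By (9),
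\[
n\le224\alpha N^\circ. \tag{10}
\]

*Step 4: the nonconvex term.* Let \(L_0=\lfloor(n/m+1)/2\rfloor\). Then \(m(2L_0-1)\le n\) and \(n/(3m)\le L_0\le n/m\). Suppose that a power of two \(K\) and an integer \(L\) satisfy
\[
64\le K\le B/16,\qquad1\le L\le L_0,\qquad r\le K^{-6L}. \tag{11}
\]
Take \(m\) copies of the chain of Section 4.2. Copy \(g\) uses \(y_g\) and its own \(2L-1\) coordinates of \(x\).

For \(N^*_\square\), all links are sampled. For \(N^*\), the links with \(j\ge2\) are affine in \(x\) alone; we put them into the definition of \(X\) and sample only the others.

For \(\theta\in\{K/4,\dots,3K/4-1\}^{m\times L}\), define \(\nu_\theta\) as follows. Each sampled link has probability \(2a/m\). Each test \((j,k)\) of copy \(g\) with \(k\ne\theta_{gj}\) has probability \(2a/(mL)\). The total assigned mass is at most
\[
\begin{aligned}
2a\big((L-1)(K+1)+K\big)&\le4aLK\le8K/B&&\text{for }N^*_\square,\\
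2a(2K+1)&\le16K/B&&\text{for }N^*.
\end{aligned}
\]
Both are at most one by (11). The mass of \(\max_\theta\nu_\theta\) is at most \(1+2a\). Lemma 4 provides the feasible cube.

Fix \(z\in X\times Y\), with digits \(k_{gj}\). A copy that violates a sampled link contributes at least \(2a/m\) to \(v_\theta(z)\). By Lemma 4, any other copy contributes at least \(2a/(mL)\) for each \(j\) with \(k_{gj}\ne\theta_{gj}\). Thus
\[
v_\theta(z)\ge\frac{2a}{mL}\,\#\{(g,j):k_{gj}\ne\theta_{gj}\}.
\]
So \(v_\theta(z)\le a\) forces at least half of the digits to agree with \(\theta\). The fraction of such \(\theta\) is at most
\[
2^{mL}(K/2)^{-mL/2}=(8/K)^{mL/2}\le K^{-mL/4}.
\]
By (9),
\[
mL\ln K\le112\alpha N^\circ. \tag{12}
\]

*Step 5: choice of \(K\) and \(L\).* Put \(A=\min\{m\ln(1/r),n\ln^+B\}\) and \(U=\min\{B/16,r^{-1/6}\}\).

If \(U<64\), then \(B<2^{10}\) or \(r>2^{-36}\). Hence \(A\le25n\le5600\alpha N^\circ\) by (10).

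If \(U\ge64\), let \(K\) be the largest power of two not exceeding \(U\), and let
\[
L=\min\Big\{L_0,\Big\lfloor\frac{\ln(1/r)}{6\ln K}\Big\rfloor\Big\}.
\]
Then (11) holds, and at least one of the following cases applies.

- If \(L<L_0\), then \(L\ln K\ge\frac1{12}\ln(1/r)\).
- If \(U=r^{-1/6}\), then \(K\ge\sqrt U\) gives the same inequality.
- If \(L=L_0\) and \(U=B/16\), then \(K\ge B/32\ge\sqrt B\), so \(mL\ln K\ge\frac n6\ln B\).

In each case (12) gives \(A\le12mL\ln K\le1344\alpha N^\circ\).

Adding (8), (10) and the bound on \(A\), we obtain \(G(B)\le5860\alpha N^\circ\). ∎

Theorem 2 says that the cost of a finer resolution grows like \(m\ln(1/r)/\alpha\), until it saturates at \(n\ln(p/\alpha)/\alpha\). It also separates BMIs from LMIs. An uncertain LMI needs only \(O((n+\ln(1/\beta))/\alpha)\) samples, whatever its size. For \(m=1\), the problems above are diagonal and contain one product of variables. At \(r=0\) they nevertheless need order \(n\ln(p/\alpha)/\alpha\) samples, even on a hypercube when \(n\le\sqrt{p/\alpha}\).

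### 4.4 The leading constant

The constants in Theorem 2 are far apart. The next result removes or narrows this gap in two limits.

**Theorem 3.** Fix \(1\le m\le n\), \(p\ge1\) and \(\beta\in(0,1)\).

1. If \(r\to0\) with \(0<\alpha\le r\), then both \(N^*\) and \(N^*_\square\) equal
\[
(1-\beta+o(1))\,\frac m\alpha\ln\frac1r.
\]
2. If \(r=0\), \(p\ge d\) and \(\alpha\to0\), then
\[
d-8-o(1)\le\frac{\alpha N^*}{(1-\beta)\ln(1/\alpha)}\le d+o(1).
\]

*Proof. Upper bounds.* Fix \(\omega\in(0,\beta)\). In case 1, Lemma 1 and the union bound show that Algorithm 1 fails with probability at most \(\omega\) when
\[
N=\Big\lceil\frac{n\ln(1/\kappa)+m\ln(2/r)+\ln(2/\omega)}{(1-\kappa)\alpha}\Big\rceil.
\]
In case 2, take \(d'>d\) and \(N=\lceil d'\ln(1/\alpha)/\alpha\rceil\). Choose \(J\) with \(d'J\ln(1+1/J)>d\). The bound of Lemma 2 then tends to zero, so it is eventually below \(\omega\).

Now return Null without sampling with probability \(\beta-\omega\), and run Algorithm 1 otherwise. This fails with probability at most \(\beta\) and uses \((1-\beta+\omega)N\) samples on average. Letting \(\omega,\kappa\to0\) and \(d'\to d\) gives the upper bounds.

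*A common scheme for the lower bounds.* We use polynomial evaluation, as in Reed–Solomon codes. Fix integers \(D>k\ge1\) and put \(R=kD^k\). For an integer \(K\ge1\), \(\theta\in\{0,\dots,K-1\}^k\), \(u\in[0,1]^k\) and \(1\le i\le D\), let
\[
f_\theta(i)=\sum_{j=1}^k\theta_ji^{j-1},\qquad\ell_i(u)=K\sum_{j=1}^ku_ji^{j-1}.
\]
Both lie in \([0,KR]\), and
\[
|\ell_i(u)-f_\theta(i)|\le KR\,\|u-\theta/K\|_\infty. \tag{13}
\]
In each case we shall define at most \((2k+3)K\) links, and tests \((i,b)\) for integers \(0\le b\le KR\), with two properties.

- (A) A point satisfying all links violates some test \((i,b_i)\) for every \(i\).
- (B) For every \(\theta\), some cube of side \(r\) in \(X\times Y\) satisfies all links and all tests with \(b\ne f_\theta(i)\).

In problem \(\theta\), each link has probability \(2\alpha\), and each test with \(b\ne f_\theta(i)\) has probability \(\alpha/(D-k)\). The total mass is at most one if \(\alpha K\le c_0\), for a sufficiently small \(c_0=c_0(k,D)\le1/(8R)\).

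If \(V_\theta(z)\le\alpha\), then all links hold, and \(b_i=f_\theta(i)\) for at least \(k\) indices \(i\). Any \(k\) values of \(f_\theta\) determine \(\theta\). So Lemma 3 applies with
\[
\rho=2^DK^{-k},\qquad\lambda=\frac{\alpha D}{D-k}.
\]
Take \(M=(1-\omega)k\ln K/\lambda\). As \(K\to\infty\), the resulting lower bound is
\[
(1-\beta-o(1))(1-\omega)\Big(1-\frac kD\Big)\frac{k\ln K}\alpha.
\]
Here \(\omega>0\) is arbitrarily small and \(D\) is arbitrarily large. It remains to choose \(k\), \(K\), the links and the tests.

*Case 1.* Let \(X=[0,1]^n\), \(k=m\) and \(K=\lfloor c_0/r\rfloor\). Then \(\alpha K\le c_0\) and \(KRr\le1/8\). Write \(x'=(x_1,\dots,x_m)\). The links are \(\pm(x_g-y_g)\le r\) for \(g\le m\). The test \((i,b)\) is
\[
(\ell_i(x')-b)(\ell_i(y)-b)\ge\tfrac12.
\]
If the links hold and \(b_i\) is an integer nearest to \(\ell_i(y)\), the product is at most \(\frac12\cdot\frac58\). This proves (A).

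If \(x_g,y_g\in[\theta_g/K,\theta_g/K+r]\) for all \(g\le m\), the links hold. By (13), the product is then at least \((7/8)^2\) for \(b\ne f_\theta(i)\). This proves (B).

*Case 2.* We may assume \(n\ge5\), since otherwise \(d\le8\). Let
\[
k_1=n-4,\quad k_2=\min\{m-1,k_1\},\quad k=k_1+k_2\ge d-8,\quad K=\lfloor c_0/\alpha\rfloor,\quad\sigma=\frac1{8R}.
\]
Write \(x=(t,s,\zeta_1,\zeta_2,w)\) with \(w\in\mathbb R^{k_1}\). Put \(v=(y_2,\dots,y_{k_2+1})\) and \(u=(w,v)\). For \(g\le k_2\), define
\[
v_g^\theta=\theta_{k_1+g}/K,\qquad w_g^\theta=\Big(\theta_g+\sigma\sqrt{1-v_g^\theta}\Big)\Big/K,
\]
and let \(w^\theta_g=\theta_g/K\) for \(k_2<g\le k_1\). By (13), \(|\ell_i(u^\theta)-f_\theta(i)|\le1/8\).

Choose distinct numbers \(t^\theta\in[0,1]\). With \(\|\cdot\|\) the Euclidean norm, let \(X\) be the convex hull of the points
\[
x^\theta=\big(t^\theta,\ (t^\theta)^2,\ \|w^\theta\|^2/k,\ \|v^\theta\|^2/k,\ w^\theta\big).
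\]
The links are \(y_1\le t\), \(s\le y_1t\), \(\|v\|^2\le k\zeta_2\), and
\[
1-\frac{(Kw_g-b)^2}{\sigma^2}+\Lambda(\|w\|^2-k\zeta_1)\le v_g\qquad(g\le k_2,\ 0\le b<K). \tag{14}
\]
The test \((i,b)\) is
\[
\tfrac12-(\ell_i(u)-b)^2+\Lambda(\|u\|^2-k\zeta_1-k\zeta_2)\le0.
\]
For large \(\Lambda\), every constraint other than \(s\le y_1t\) is convex quadratic, with a quadratic part involving only \(u\). By the Schur complement, it is an LMI of size at most \(k+1\le p\).

Suppose the links hold. Then \(s\le t^2\), and strict convexity of the parabola forces \(x=x^\varphi\) for some index \(\varphi\). Taking \(b=\varphi_g\) in (14) gives \(v_g\ge v_g^\varphi\ge0\). Since \(\|v\|\le\|v^\varphi\|\), we get \(v=v^\varphi\). The terms with \(\Lambda\) vanish, so the test \((i,f_\varphi(i))\) is violated. This proves (A).

For (B), take \(x=x^\theta\), \(y_1=t^\theta\) and \(v=v^\theta\). The first three links hold with equality. The left side of (14) equals \(v_g^\theta\) for \(b=\theta_g\). For other \(b\) it is nonpositive, because \(|Kw_g-b|\ge1-\sigma\ge\sigma\). The tests with \(b\ne f_\theta(i)\) hold because \((7/8)^2>1/2\). ∎

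The factor \(1-\beta\) arises only because an algorithm judged by its expected cost may occasionally give up at once.

## 5 Numerical Examples

We evaluate formula (4); no simulation is involved. The first row has the dimensions of the example in [1], with the objective variable counted in \(x\). The second has those of the robot manipulator example in [5].

| \((n,m,p)\) | \(\alpha\) | \(\beta\) | \(N\) for \(r=10^{-4}\) | \(N\) for \(r=0\) |
|---|---|---|---|---|
| \((2,1,3)\) | 0.01 | 0.01 | 3,595 | 7,411 |
| \((11,2,11)\) | 0.01 | \(10^{-8}\) | 9,587 | 33,797 |

These numbers cover the whole search. For comparison, [1] reports about 2,500 samples for validating a single candidate. The a priori bound tabulated in [5] for the second row, in its strict form, is \(1.13\times10^6\).

## 6 Concluding Remarks

We have given a terminating branch-and-bound algorithm for robust BMI optimization. For \(\alpha,\beta\le1/8\) and \(r\le1/4\), its total number of samples has the optimal order over polytopic domains.

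Two questions remain open. For hypercubes with both \(n/m>\sqrt{p/\alpha}\) and \(r<e^{-n/m}\), our bounds can differ by a factor of order \(\ln(p/\alpha)\). For \(r=0\), Theorem 3 locates the normalized leading constant only between \(d-8\) and \(d\), and only for polytopes with \(p\ge d\).

## A Proofs of Lemmas 1 and 2

Lemma 1 is a Chernoff form of the convex scenario bound [3]. We prove it because our subproblems may be degenerate or infeasible. The argument is a variant of the sample splitting in [11].

*Proof of Lemma 1.* Order \(X\) first by cost and then by norm. For \(I\subseteq\{1,\dots,N\}\), let \(x_I\) be the best point satisfying the constraints indexed by \(I\), if there is one.

Suppose \(x(y)\) exists. The points of \(X\) strictly better than \(x(y)\) form a convex set \(X'\). This set and the \(N\) constraint sets have empty intersection. By Helly's theorem, at most \(n+1\) of them already have empty intersection. One of these must be \(X'\), since the others contain \(x(y)\). Hence there is a set \(I_0\) with \(|I_0|\le n\) such that \(x_I=x(y)\) whenever \(I\supseteq I_0\).

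Put each index into \(I\) independently with probability \(\kappa\). Let \(E\) be the event that \(x_I\) exists, satisfies all constraints outside \(I\), and has \(V(x_I,y)>\alpha\). Given the event in the lemma, \(E\) has probability at least \(\kappa^n\). On the other hand, conditioning on \(I\) and on its samples gives
\[
\Pr(E)\le\mathbb E(1-\alpha)^{N-|I|}=(1-(1-\kappa)\alpha)^N\le e^{-(1-\kappa)\alpha N}.
\]
Dividing by \(\kappa^n\) proves the lemma. ∎

Lemma 2 uses double sampling with unequal sizes, as in [12], and Warren's theorem [16, Theorem 2]. That theorem states that the complement of the zero sets of \(M\) polynomials of degree at most \(D\) in \(\mathbb R^d\) has at most \(2(2D)^d\sum_{k=0}^d2^k\binom Mk\) connected components. For \(M\ge d\), this is at most \(2(4eDM/d)^d\).

*Proof of Lemma 2.* Fix \(M=(J+1)N\) parameter values. We first count the possible sets of violated indices. Choose one witness \(z\) for each such set. Take \(\tau>0\) smaller than every positive eigenvalue of the finitely many matrices \(F(z,\delta_i)\) at the witnesses.

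The polynomials \(\det(\tau I-F(\cdot,\delta_i))\) have degree at most \(2p\) and vanish at no witness. A witness violates constraint \(i\) exactly when \(\lambda_{\max}(F(z,\delta_i))>\tau\). This condition is constant on each component of the complement of the zero sets. Different witnesses therefore lie in different components, and there are at most \(2(8epM/d)^d\) sets.

Now draw \(JN\) further samples. Suppose some \(z\) with \(V(z)>\alpha\) satisfies the first \(N\) constraints. A binomial variable is at least the integer part of its mean with probability at least \(1/2\) [17]. So, with conditional probability at least \(1/2\), this \(z\) violates at least \(\lfloor\alpha JN\rfloor\) of the further constraints.

Under a random permutation of all \(M\) samples, a fixed set of at least that size avoids the first \(N\) positions with probability at most
\[
(1+1/J)^{-\lfloor\alpha JN\rfloor}\le2(1+1/J)^{-\alpha JN}.
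\]
Multiplying by the number of sets, and by 2 for the conditional probability, gives the stated bound. ∎
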